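\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SGD}{\mathrm{SGD}}
\newcommand{\DD}{\mathrm{DD}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Comparing SGD and Decomposed Dynamics Entry by Entry:\\ A Short Proof of Learning-Curve Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Demir and Do\u{g}an proved that online stochastic gradient descent (SGD) on a two-layer network of proportional width has the same asymptotic learning curve as a Gaussian surrogate, which they call Decomposed Dynamics. We give a short, self-contained proof of their theorem. We follow the entries of the reduced state one at a time and compare both procedures with the mean trajectory of SGD. Each entry of the drift is an average of Gaussian integrals involving at most four neurons, and the regularity of these integrals follows from a first-order Taylor expansion. The proof needs no stopping time, union bound, Gaussian interpolation formula, or operator-norm estimate in growing dimension. It covers multi-index teachers and shows that the largest gap between the two learning curves is $O(n^{-1/2})$ in $L^2$, where $n$ is the input dimension.
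\end{abstract}

\section{Introduction}

In high dimension, the noise of stochastic gradient descent (SGD) affects learning at leading order, and a common way to study it is to replace it by Gaussian noise. For models with a fixed number of neurons, this replacement is justified by the theory of homogenized SGD \cite{CPPS}. When the width $k$ grows with the input dimension $n$, the test error depends on order $k^2$ overlaps between neurons, and all estimates must be uniform in $k$.

Demir and Do\u{g}an \cite{DD} treat this regime. Their surrogate, Decomposed Dynamics (DD), keeps the SGD updates of the second layer and of the teacher-aligned weights, and gives the teacher-orthogonal weights Gaussian increments. Their main theorem \cite[Theorem~3.4]{DD} states that SGD and DD have asymptotically equal test errors for $O(n)$ steps. Most of the work goes into a stability lemma, which proves that the drift is Lipschitz in a mixed matrix norm on a bounded region, and that all neurons stay in that region simultaneously. The test error, however, is only an average over pairs of neurons. This suggests a question:

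\emph{Can the equivalence be proved without ever controlling the first-layer weights of all neurons at once?}

We show that it can. The prediction error is an average over neurons and enters the drift at most quadratically, so each entry of the drift is an average of functions of four neurons. It therefore suffices to bound every entry of the state separately in $L^2$. Moreover, the Lipschitz estimate for these functions requires only \emph{one} of the two states being compared to be bounded. We take that state to be the mean of the SGD state, which is bounded by the triangle inequality. The random trajectories then need no confinement.

\medskip
\noindent The paper makes three contributions:
\begin{enumerate}[topsep=2pt,itemsep=0pt,leftmargin=*]
\item We obtain the one-step estimates for SGD and DD from a common entrywise calculation (Lemma~\ref{lem:step}).
\item We prove the regularity of the drift and the test error in dimension four, without computing their derivatives (Lemma~\ref{lem:lip}).
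\item We deduce the theorem of \cite{DD} from one scalar recursion. The rate $n^{-1/2}$, which their proof gives in probability, is obtained in $L^2$ (Theorem~\ref{thm:main}).
\end{enumerate}

\paragraph{Related work ---} The theorem, the reduced state, and the plan of matching conditional mean increments are from \cite{DD}, which contains the only previous proof we know of. Writing the overlap dynamics through Gaussian integrals of at most four preactivations goes back to Saad and Solla \cite{SaadSolla}. Rigorous versions of their equations appear in \cite{Goldt,Veiga,Arnaboldi}. Comparing a Markov process with its own mean is the basis of Armbruster's elementary proof of mean-field limits \cite{Armbruster}. Further credits and a step-by-step comparison with \cite{DD} are in Appendix~\ref{app:related}. No result of these papers is used in our proofs.

\paragraph{Notation ---} For either procedure, $\mathcal F_t$ is its history before step $t$, including the initialization, and $\E_t:=\E[\,\cdot\mid\mathcal F_t]$. We set $\Delta Y_t:=Y_{t+1}-Y_t$ and $[k]:=\{1,\dots,k\}$, and we omit $t$ inside one-step formulas. The Euclidean norm is $\|\cdot\|$, the largest absolute entry of an array is $\|\cdot\|_\infty$, and $\|Y\|_{L^2}:=(\E Y^2)^{1/2}$.

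\section{Problem setting}
\label{sec:setting}

We recall the model of \cite{DD}, written one neuron at a time.

\paragraph{Teacher and inputs ---} Let $\Xi\in\R^{n\times k_\star}$ have orthonormal columns, and put $P_\perp:=I_n-\Xi\Xi^\top$ and $n_\perp:=n-k_\star$. An input $x\sim\mathcal N(0,I_n)$ has independent parts $z:=\Xi^\top x\sim\mathcal N(0,I_{k_\star})$ and $w:=P_\perp x\sim\mathcal N(0,P_\perp)$. Its label is $g(z)$.

\paragraph{Student and subspace decomposition ---} Neuron $i\in[k]$ has output weight $a_i\in\R$ and input weight $f_i=\Xi m_i+f_i^\perp$, where $m_i\in\R^{k_\star}$ and $f_i^\perp\in\mathrm{range}(P_\perp)$. With $h_i^\perp:=\langle f_i^\perp,w\rangle$, define
\begin{equation}
h_i:=\langle m_i,z\rangle+h_i^\perp,\qquad
e:=\frac1k\sum_{l=1}^k a_l\,\sigma(h_l)-g(z),\qquad
v_i:=e\,a_i\,\sigma'(h_i).
\label{eq:hev}
\end{equation}
At time $t$ these are evaluated at the current weights and a fresh input $x_t$. The test error is $\mathcal L_t:=\frac12\E_t[e^2]$.

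\paragraph{Training procedures ---} Let $\gamma_a:=\eta_a/k$ and $\gamma_f:=\eta_f/k$. Both procedures use the updates
\begin{equation}
\Delta a_i=-\gamma_a\big(e\,\sigma(h_i)+\lambda a_i\big),\qquad
\Delta m_i=-\gamma_f\,v_i\,z .
\label{eq:am}
\end{equation}
They differ in the increment $d_i:=\Delta f_i^\perp$:
\begin{equation}
\textbf{(SGD)}\quad d_i=-\gamma_f\,v_i\,w,
\qquad\qquad
\textbf{(DD)}\quad d_i=-\gamma_f\sum_{j=1}^kJ_{ij}f_j^\perp+\zeta_i .
\label{eq:d}
\end{equation}
Here $J_{ij}:=\E_t[\partial v_i/\partial h_j^\perp]$. Given $\mathcal F_t$, the vectors $\zeta_1,\dots,\zeta_k$ are centered, jointly Gaussian and independent of $x_t$, with
\[
\E_t[\zeta_i\zeta_j^\top]=\gamma_f^2\,\E_t[v_iv_j]\,P_\perp .
\]
Each procedure evaluates all these quantities at its own weights. In the notation of \cite{DD}, $\widetilde\Lambda_t=\gamma_fJ$ and $\Gamma_t=\gamma_f^2\E_t[vv^\top]$.

\subsection{Assumptions}

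Fix constants $A\ge1$ and $\tau>0$, and let $N:=\lfloor\tau n\rfloor$.
\begin{enumerate}[itemsep=0pt]
\item[\textbf{A1.}] Each input $x_t\sim\mathcal N(0,I_n)$ is independent of $\mathcal F_t$.
\item[\textbf{A2.}] The index dimension $k_\star$ is fixed, and $g:\R^{k_\star}\to\R$ is bounded and measurable.
\item[\textbf{A3.}] $\sigma\in W^{3,\infty}(\R)$; equivalently, $\sigma,\sigma',\sigma''$ are bounded and Lipschitz.
\item[\textbf{A4.}] $k\ge n/A$ and $\eta_a,\eta_f,\lambda\in[0,A]$.
\item[\textbf{A5.}] The vectors $f_{i,0}$ are i.i.d.\ $\mathcal N(0,I_n/n)$ and independent of $a_0$, and $\|a_0\|_\infty\le A$ almost surely.
\end{enumerate}

\paragraph{Discussion of assumptions ---} The hypotheses of \cite[Theorem~3.4]{DD} imply \textbf{A1}--\textbf{A5} for a suitable $A$. That theorem also assumes that $g$ is Lipschitz, that $k/n$ converges, and that the $a_{i,0}$ are i.i.d.; we do not use these conditions. Throughout, $C$ denotes a constant that may change from line to line and depends only on $A$, $\tau$, $k_\star$, $\sup|g|$ and $\|\sigma\|_{W^{3,\infty}}$. In particular, $\gamma_a,\gamma_f\le C/n$.

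\section{Theoretical results}
\label{sec:results}

We first show that the two procedures have small increments with nearly the same drift, and then that this drift is regular. The equivalence follows from these two facts.

\subsection{One step of the reduced state}

As in \cite{DD}, the reduced state is $X=(a,M,\Sigma)$, where $M$ has rows $m_i^\top$ and $\Sigma_{ij}:=\langle f_i^\perp,f_j^\perp\rangle$. We write $X^p$ for any one of its scalar entries $a_i$, $m_{ir}$, $\Sigma_{ij}$.

For an arbitrary triple $X$ with $\Sigma\succeq0$, let $\E_X$ denote expectation over independent $z\sim\mathcal N(0,I_{k_\star})$ and $h^\perp\sim\mathcal N(0,\Sigma)$, with $h,e,v$ given by \eqref{eq:hev}. For $X=X_t$ this is the law of $(z,h^\perp)$ given $\mathcal F_t$. Hence, for both procedures,
\[
\mathcal L_t=\Phi(X_t),\qquad \Phi(X):=\tfrac12\E_X[e^2].
\]
Define the drift $b(X)$ by its entries
\begin{equation}
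\begin{aligned}
b^{a_i}(X)&:=-n\gamma_a\,\E_X[e\,\sigma(h_i)+\lambda a_i],\qquad
b^{m_{ir}}(X):=-n\gamma_f\,\E_X[v_iz_r],\\
b^{\Sigma_{ij}}(X)&:=-n\gamma_f\,\E_X[v_ih_j^\perp+v_jh_i^\perp]+n\,n_\perp\gamma_f^2\,\E_X[v_iv_j].
\end{aligned}
\label{eq:drift}
\end{equation}
By \textbf{A4}, the coefficients in front of the expectations are bounded by $C$.

\begin{lemma}[Small increments with a common drift]
\label{lem:step}
Assume \textbf{A1}--\textbf{A5}. There is a constant $B$, depending on the same parameters as $C$, such that for both procedures, all $t\le N$ and all entries $p$,
\[
\|a_t\|_\infty\le B,\qquad
\|\Delta X_t^p\|_{L^2}\le\frac Cn,\qquad
\Big|\E_t[\Delta X_t^p]-\frac1n\,b^p(X_t)\Big|\le\frac{C}{n^{3/2}} .
\]
\end{lemma}

\begin{proof}[Proof sketch]
The bound on $a_t$ is deterministic and makes $v_i$ bounded. The other two bounds follow by expanding $\langle f_i^\perp+d_i,f_j^\perp+d_j\rangle$. Appendix~\ref{app:step} has the complete proof.
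\end{proof}

\subsection{Regularity through four neurons}

Let $\mathcal S$ be the closed convex set of triples with $\|a\|_\infty\le B$ and $\Sigma\succeq0$. For $I\subseteq[k]$, put
\[
|X|_I:=\sum_{i\in I}\Big(|a_i|+\sum_{r=1}^{k_\star}|m_{ir}|+\sum_{j\in I}|\Sigma_{ij}|\Big).
\]
If $I$ has at most four elements, this sum has at most $20+4k_\star$ terms.

\begin{lemma}[Four-neuron Lipschitz bound]
\label{lem:lip}
Assume \textbf{A2}--\textbf{A4}, and let $\psi$ be $\Phi$ or an entry of $b$. There are $i,j\in[k]$, depending only on $\psi$, such that for all $X,X'\in\mathcal S$,
\[
|\psi(X)-\psi(X')|\;\le\;C\big(1+\|X'\|_\infty\big)\,\frac1{k^2}\sum_{l,l'=1}^k|X-X'|_{\{i,j,l,l'\}} .
\]
\end{lemma}

\begin{proof}[Proof sketch]
Expanding $e$ reduces the claim to four neurons. We then add small independent Gaussian vectors to make the two covariances equal, and bound their effect by Taylor's formula. Appendix~\ref{app:lip} has the complete proof.
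\end{proof}

The prefactor involves only $X'$, so the other state may be arbitrarily large. Singular covariances are allowed, as they must be when $k>n_\perp$.

\subsection{Equivalence of the learning curves}

\begin{theorem}[Equivalence of SGD and DD; mean-square form of {\cite[Theorem~3.4]{DD}}]
\label{thm:main}
Assume \textbf{A1}--\textbf{A5}. Run SGD and DD from the same initialization, with any coupling between the two runs. Then
\[
\E\Big[\max_{0\le t\le\tau n}\big|\mathcal L_t^{\SGD}-\mathcal L_t^{\DD}\big|^2\Big]\le\frac Cn .
\]
In particular, for every fixed $\tau>0$, the maximum tends to $0$ in probability as $n\to\infty$.
\end{theorem}

\begin{proof}[Proof sketch]
Condition on $a_0$ and apply Lemma~\ref{lem:lip} with $X'=\E X_t^{\SGD}$. The largest $L^2$ deviation of an entry from this mean satisfies a Gr\"onwall recursion with forcing $Cn^{-1/2}$. Appendix~\ref{app:main} has the complete proof.
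\end{proof}

\section{Conclusion}

The equivalence of SGD and Decomposed Dynamics follows from scalar increment bounds and a four-dimensional Gaussian comparison. The width enters only through averages and the step sizes, so proportional width adds no difficulty to the proof. As in \cite{DD}, we use a bounded initial second layer and a smooth bounded activation. Gaussian second-layer initialization and ReLU are not covered.

\appendix

\section{Related work}
\label{app:related}

\subsection{The proof of Demir and Do\u{g}an}

From \cite[Appendix~F]{DD} we keep the state $(a,M,\Sigma)$, the deterministic bound on $a_t$, the use of Stein's identity and of the variance of $\|w\|^2$ to match the drifts, and the inequalities of Doob and Gr\"onwall. The simplification concerns their stability lemma \cite[Lemma~F.1]{DD}, which has three parts (S1)--(S3).

\begin{center}
\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.45\textwidth}p{0.30\textwidth}@{}}
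\toprule
Task & In \cite{DD} & Here\\
\midrule
Distance & A weighted sum of Euclidean, Frobenius, diagonal and operator norms & The $L^2$ norm of a scalar entry\\[3pt]
Regularity (S1) & Mollification, Gaussian interpolation in $\R^k$, explicit derivative formulas, and operator and diagonal bounds for $J\Sigma$, $J\Sigma J$ and $\E[vv^\top]$ & One Taylor remainder in dimension at most four, common to all terms\\[3pt]
Confinement (S2) & An exit time, Burkholder's inequality in $L^4$, a $\chi^2$ tail bound, and a union bound over neurons & Not needed; $\E\Sigma_{ii}\le C$ suffices\\[3pt]
Fluctuations (S3) & Stopped vector and matrix martingales, estimated block by block & One scalar martingale bound\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Order parameters and Gaussian surrogates}

Veiga et al.\ \cite{Veiga} compare the overlaps of SGD with an ODE in the maximum-entry norm at growing width. Their theorem has a fixed second layer, assumes that the drift is Lipschitz, and carries a factor $\log k$. The version stated by Arnaboldi et al.\ \cite{Arnaboldi} assumes that all neuron norms stay bounded with high probability. These hypotheses correspond to (S1) and (S2) above, and neither statement covers DD. Collins-Woodfin et al.\ \cite{CPPS} compare SGD with a Gaussian diffusion and allow general data covariance. Their number of neurons is fixed, and their constants may depend on it.

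\subsection{Origins of the tools}

The individual devices we use are classical. The decomposition into drift and martingale is the standard route to fluid limits \cite{DarlingNorris}. Estimating one particle at a time in expectation is familiar from propagation of chaos \cite{Sznitman}. Armbruster \cite{Armbruster} expands around the mean of the process on a bounded state space of fixed dimension; here the mean also serves to avoid localization. Enlarging a Gaussian covariance by adding an independent Gaussian vector is a standard comparison device (see, e.g., \cite{Anderson}), and the Taylor estimate that accompanies it is in the manner of Lindeberg \cite{Lindeberg}.

\section{Proof of Lemma~\ref{lem:step} (small increments with a common drift)}
\label{app:step}

\paragraph{Step 1: the entries of $a$ and $M$.}
Since $|e|\le C(1+\|a\|_\infty)$, the update \eqref{eq:am} gives
\[
1+\|a_{t+1}\|_\infty\le(1+C/n)(1+\|a_t\|_\infty).
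\]
Thus $\|a_t\|_\infty\le B:=(1+A)e^{C\tau}$ for $t\le N$, and consequently $|e|,|v_i|\le C$. It follows that $|\Delta a_i|\le C/n$ and $|\Delta m_{ir}|\le C|z_r|/n$. The conditional means of these increments are exactly the corresponding entries of $b(X_t)/n$.

\paragraph{Step 2: the mean increment of $\Sigma$.}
We have
\begin{equation}
\Delta\Sigma_{ij}=\langle d_i,f_j^\perp\rangle+\langle d_j,f_i^\perp\rangle+\langle d_i,d_j\rangle .
\label{eq:dSigma}
\end{equation}
Given $\mathcal F_t$ and $z$, the variable $v_i$ is a $C^1$ function of $w$ with bounded gradient. Gaussian integration by parts gives $\E_t[v_iw]=P_\perp\E_t[\nabla_wv_i]=\sum_jJ_{ij}f_j^\perp$. Hence, for both procedures,
\[
\mu_i:=\E_t[d_i]=-\gamma_f\E_t[v_iw],\qquad
\|\mu_i\|\le\frac Cn\sup_{\|\theta\|=1}\E|\langle w,\theta\rangle|\le\frac Cn .
\]
The sum of the first two terms of \eqref{eq:dSigma} therefore has conditional mean $-\gamma_f\E_t[v_ih_j^\perp+v_jh_i^\perp]$. For the third term,
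\[
\E_t\langle d_i,d_j\rangle-n_\perp\gamma_f^2\,\E_t[v_iv_j]=
\begin{cases}
\gamma_f^2\,\E_t\big[v_iv_j(\|w\|^2-n_\perp)\big]&\text{for SGD},\\[2pt]
\langle\mu_i,\mu_j\rangle&\text{for DD}.
\end{cases}
\]
Since $\|w\|^2$ has mean $n_\perp$ and variance $2n_\perp$, both expressions are at most $Cn^{-3/2}$ in absolute value. This proves the drift estimate.

\paragraph{Step 3: the size of the increment of $\Sigma$.}
For SGD, $d_i$ is $w$ times a scalar bounded by $C/n$. For DD, $d_i$ has the conditional law of $\mu_i+s_iw$, where $s_i:=\gamma_f(\E_tv_i^2)^{1/2}\le C/n$. Using $\E_t\langle w,f_j^\perp\rangle^2=\Sigma_{jj}$ and $\E\|w\|^4\le3n^2$, we get in both cases
\[
\E_t\langle d_i,f_j^\perp\rangle^2\le\frac{C\,\Sigma_{jj}}{n^2},\qquad \E_t\|d_i\|^4\le\frac C{n^2}.
\]
By \eqref{eq:dSigma} and Cauchy--Schwarz,
\begin{equation}
\E_t(\Delta\Sigma_{ij})^2\le\frac C{n^2}\,(1+\Sigma_{ii}+\Sigma_{jj}).
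\label{eq:second}
\end{equation}
For $j=i$ this implies $\E_t|\Delta\Sigma_{ii}|\le(C/n)(1+\Sigma_{ii})$. Since $\E\Sigma_{ii,0}\le1$, we obtain $1+\E\Sigma_{ii,t}\le2(1+C/n)^t$, which is bounded for $t\le N$. Taking expectations in \eqref{eq:second} now gives $\|\Delta\Sigma_{ij}\|_{L^2}\le C/n$. \qed

\section{Proof of Lemma~\ref{lem:lip} (four-neuron Lipschitz bound)}
\label{app:lip}

\paragraph{Step 1: reduction to four neurons.}
Let $i,j$ be the neuron indices of $\psi$, choosing any missing index arbitrarily. Write $e=\frac1k\sum_le_l$ with $e_l:=a_l\sigma(h_l)-g(z)$, and substitute this in $\Phi$ and \eqref{eq:drift}. Then $\psi$ is an average over $(l,l')\in[k]^2$ of linear combinations, with coefficients bounded by $C$, of the $\E_X$-expectations of
\begin{gather*}
e_le_{l'},\qquad e_l\,\sigma(h_i),\qquad a_i,\qquad e_le_{l'}a_ia_j\sigma'(h_i)\sigma'(h_j),\\
z_r\,e_la_i\sigma'(h_i),\qquad h_j^\perp e_la_i\sigma'(h_i),\qquad h_i^\perp e_la_j\sigma'(h_j).
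\end{gather*}
Fix the set $I=\{i,j,l,l'\}$; the indices need not be distinct. Each integrand has the form $\rho\varphi$, where $\rho\in\{1,z_r,h_i^\perp,h_j^\perp\}$ and $\varphi$ is a product of at most six factors $a_q$, $e_q$, $\sigma(h_q)$, $\sigma'(h_q)$ with $q\in I$. For fixed $z$, regard these factors as functions of $(a_I,h_I)\in[-B,B]^I\times\R^I$. By \textbf{A2}--\textbf{A3}, each is bounded and has a bounded Lipschitz gradient. The same is then true of $\varphi$, with constants at most $C$ uniformly in $z$.

Put $\chi(X):=\E_X[\rho\varphi]$, $\delta:=|X-X'|_I$ and $K:=1+\|X'\|_\infty$. It suffices to prove
\begin{equation}
|\chi(X)-\chi(X')|\le CK\delta .
\label{eq:chi}
\end{equation}
Under either state, $\|\rho\|_{L^2}\le\sqrt{K+\delta}\le K+\delta$. If $\delta\ge1$, then $K+\delta\le2K\delta$, and \eqref{eq:chi} follows from $|\varphi|\le C$. So assume $\delta<1$, in which case $\|\rho\|_{L^2}\le2K$ under either state.

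\paragraph{Step 2: changing $a$ and $M$.}
Replace $(a,M)$ by $(a',M')$, keeping $(z,h^\perp)$ fixed. This leaves $\rho$ unchanged and changes $\varphi$ by at most $C\delta(1+\|z\|)$. By Cauchy--Schwarz, $\chi$ changes by at most $CK\delta$. We may therefore assume $(a,M)=(a',M')$.

\paragraph{Step 3: changing $\Sigma$.}
The principal submatrices $\Sigma_I,\Sigma_I'$ differ by a symmetric matrix whose absolute entries sum to at most $\delta$. Hence $\delta\,\mathrm{Id}+\Sigma_I-\Sigma_I'\succeq0$. Take centered Gaussian vectors $U,U',W,W'$ in $\R^I$, independent of each other and of $z$, with respective covariances
\[
\Sigma_I,\qquad \Sigma_I',\qquad \delta\,\mathrm{Id},\qquad \delta\,\mathrm{Id}+\Sigma_I-\Sigma_I' .
\]
Then $U+W$ and $U'+W'$ have the same law, and $\E\|W\|^2,\E\|W'\|^2\le5\delta$.

Regard $\rho$, $\varphi$ and $H:=\rho\varphi$ as functions of $u=h_I^\perp$, suppressing $z$. Since $\rho$ is affine in $u$ with $\|\nabla\rho\|\le1$,
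\begin{align*}
H(u+\omega)-H(u)-\langle\nabla H(u),\omega\rangle
={}&\rho(u)\big[\varphi(u+\omega)-\varphi(u)-\langle\nabla\varphi(u),\omega\rangle\big]\\
&+\langle\nabla\rho,\omega\rangle\big[\varphi(u+\omega)-\varphi(u)\big],
\end{align*}
and the right side is at most $C(1+|\rho(u)|)\|\omega\|^2$ in absolute value. Set $(u,\omega)=(U,W)$ and take expectations. As $W$ is centered and independent of $(z,U)$, the gradient term on the left vanishes, and
\[
|\E H(U+W)-\chi(X)|\le C(1+2K)\,\E\|W\|^2\le CK\delta .
\]
In the same way, $|\E H(U'+W')-\chi(X')|\le CK\delta$. Since $\E H(U+W)=\E H(U'+W')$, this proves \eqref{eq:chi}. \qed

\section{Proof of Theorem~\ref{thm:main} (equivalence of the learning curves)}
\label{app:main}

The assumptions remain valid given $a_0$, with the same constants, so we may take $a_0$ deterministic. For a scalar process $Y$, write $\|Y\|_{[t]}:=\big\|\max_{s\le t}|Y_s|\big\|_{L^2}$. All times below are at most $N$.

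\paragraph{Step 1: drift plus remainder.}
For either procedure and any entry $p$, define $R^p$ by
\begin{equation}
X_t^p=\E X_0^p+\frac1n\sum_{s<t}b^p(X_s)+R_t^p .
\label{eq:R}
\end{equation}
Explicitly,
\[
R_t^p=(X_0^p-\E X_0^p)+\sum_{s<t}\big(\Delta X_s^p-\E_s\Delta X_s^p\big)+\sum_{s<t}\Big(\E_s\Delta X_s^p-\frac1nb^p(X_s)\Big).
\]
By \textbf{A5}, $\Var(m_{ir,0})=1/n$ and $\Var(\Sigma_{ij,0})\le2/n$. The second term is a martingale; by Doob's $L^2$ inequality and Lemma~\ref{lem:step}, its $\|\cdot\|_{[N]}$ norm is at most $C\sqrt N/n$. The third term is at most $CNn^{-3/2}$ in absolute value, by the same lemma. Hence $\|R^p\|_{[N]}\le Cn^{-1/2}$.

\paragraph{Step 2: the mean trajectory.}
Let $\bar X_t:=\E X_t^{\SGD}$. It lies in $\mathcal S$ by convexity. Its entries start in $[-A,A]$ and move by at most $C/n$ per step (Lemma~\ref{lem:step}), so $\|\bar X_t\|_\infty\le C$. Define
\[
D_t:=\max_{X\in\{X^{\SGD},\,X^{\DD}\}}\ \max_p\ \|X^p-\bar X^p\|_{[t]},
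\]
which is finite by Lemma~\ref{lem:step}. Apply Lemma~\ref{lem:lip} with $X'=\bar X_s$, take the maximum over $s\le t$, and use the triangle inequality in $L^2$. Each $|\cdot|_{\{i,j,l,l'\}}$ has at most $20+4k_\star$ terms, so for both procedures
\begin{equation}
\|\psi(X)-\psi(\bar X)\|_{[t]}\le CD_t\qquad\text{whenever $\psi$ is $\Phi$ or an entry of $b$.}
\label{eq:psi}
\end{equation}

\paragraph{Step 3: the recursion.}
For either procedure put
\[
Y_t^p:=R_t^p+\frac1n\sum_{s<t}\big(b^p(X_s)-b^p(\bar X_s)\big).
\]
By \eqref{eq:R}, the difference $X_t^p-Y_t^p$ is deterministic and is the same for the two procedures. It therefore equals its expectation under SGD, which gives
\[
X_t^p-\bar X_t^p=Y_t^p-\E Y_t^{p,\SGD}.
\]
Thus $D_t$ is at most twice the largest $\|Y^p\|_{[t]}$ over entries and procedures. By Step~1 and \eqref{eq:psi},
\[
D_t\le\frac C{\sqrt n}+\frac Cn\sum_{s<t}D_s .
\]
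Induction gives $D_t\le Cn^{-1/2}(1+C/n)^t$, and hence $D_N\le Cn^{-1/2}$ after enlarging $C$. Finally, \eqref{eq:psi} with $\psi=\Phi$ yields
\[
\|\mathcal L^{\SGD}-\mathcal L^{\DD}\|_{[N]}
\le\|\Phi(X^{\SGD})-\Phi(\bar X)\|_{[N]}+\|\Phi(X^{\DD})-\Phi(\bar X)\|_{[N]}
\le\frac C{\sqrt n}.
\]
Each of the two middle norms involves only one of the random runs, so the bound holds under any coupling. \qed

\end{document}
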